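\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm,nohead]{geometry}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The cost of an inexact Newton step for nonlinear functions\\ with values in a cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inexact Newton method of Ferreira and Silva solves $F(x)\in C$ by minimal norm steps with a relative residual tolerance $\theta$. We determine the worst-case number of function values and Jacobian-vector products needed for such a step, when $F$ has finite dimensional range and computations with $F'(x_0)$ and $C$ are free. For unknowns in $L^a$, $1<a<\infty$, and under the affine invariant Lipschitz or Smale condition, this number has exact order $\theta^{-\max\{1,a-1\}}$ as $\theta\to0$. The upper bound holds for every closed convex cone. The lower bound holds for randomized algorithms and uses exponentially many quadratic inequalities. For one second-order cone constraint in $\R^n$, the order for deterministic algorithms is $\min\{n,\theta^{-1/2}\}$, whereas equations in Hilbert space cost $O(\log(1/\theta))$. In a suitable reflexive space, no bound independent of the number of inequalities exists for any small fixed $\theta$.\\

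\noindent
{\bf Keywords:} Inclusion problems, inexact Newton method, majorant condition, Jacobian-vector products, lower complexity bounds.
\end{abstract}

\section{Introduction}\label{sec:int}
This paper concerns the work done inside one iteration of the inexact Newton method for the inclusion
\begin{equation}\label{eq:inc}
F(x)\in C .
\end{equation}
Here $\X$ is a real reflexive Banach space, $\Y$ is a finite dimensional space, $F:\Omega\to\Y$ is continuously differentiable on an open set $\Omega\subseteq\X$, and $C\subseteq\Y$ is a nonempty closed convex cone. The choice $C=\{0\}$ gives a system of equations, and $C=\R^p_-$ gives a system of $p$ inequalities.

Robinson \cite{Rob} extended Newton's method to \eqref{eq:inc} by taking as step a shortest solution of the linearized inclusion. He proved a Kantorovich theorem assuming that $F'$ is Lipschitz and that the convex process $T_{x_0}d:=F'(x_0)d-C$ is onto. Affine invariant versions are in \cite{LiNg,Fer}. Following the inexact methods for equations \cite{DES,FSv} and generalized equations \cite{DR}, Ferreira and Silva \cite{FS} proposed the iteration
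\begin{equation}\label{eq:step}
x_{k+1}=x_k+d_k,\qquad d_k\in\argmin_{d\in\X}\left\{\|d\|~:~F(x_k)+F'(x_k)d+r_k\in C\right\},
\end{equation}
\begin{equation}\label{eq:test}
\max_{w\in\{-r_k,\,r_k\}}\|T_{x_0}^{-1}w\|\le\theta\,\|T_{x_0}^{-1}[-F(x_k)]\| .
\end{equation}
Under a majorant condition they proved linear convergence for a fixed tolerance $\theta$. They also observed \cite[Remark 2]{FS} that the convergence becomes superlinear if the tolerance tends to zero.

For a square system of equations this improvement is almost free. The test \eqref{eq:test} presupposes that $T_{x_0}^{-1}$ is available, and with this preconditioner $O(\log(1/\theta))$ products with $F'(x_k)$ give an admissible step. The analysis in \cite{FS} counts outer iterations only, and does not say how to find $(d_k,r_k)$ for a general cone, short of solving the exact subproblem. We ask how far the tolerance can be reduced on a given budget of products.

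The answer for cones is exponentially worse than for equations. We prove a lower bound for all randomized algorithms and give an inner iteration that attains it. For a fixed Lipschitz or Smale majorant and small $\theta$, the worst-case costs of a step are as follows.
\begin{center}
\begin{tabular}{lll}
Cone & Space $\X$ & Cost\\ \hline
$\{0\}$ & Hilbert & $O(\log(1/\theta))$\\
second-order cone in $\R^n$ & Euclidean $\R^n$ & $\Theta(\min\{n,\theta^{-1/2}\})$, deterministic algorithms\\
all orthants, or all cones & $L^a$, $1<a\le2$ & $\Theta(\theta^{-1})$\\
all orthants, or all cones & $L^a$, $2\le a<\infty$ & $\Theta(\theta^{1-a})$\\
all orthants & $(\bigoplus_{q\ge2}\ell_q)_{\ell_2}$ & unbounded
\end{tabular}
\end{center}
In the last three lines the number of constraints is finite but unrestricted. The last line shows that reflexivity, the only assumption on $\X$ in \cite{FS}, gives the existence of the step but no dimension-free bound on its cost.

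Lower bounds in terms of matrix-vector products are known for linear equations \cite{Nem,DEM}, and the inner cost of regularized Gauss--Newton steps is studied in \cite{YG}. The classical bounds for nonsmooth convex minimization \cite{NY} do not apply to \eqref{eq:step}, because one product involves all the constraints at once. The closest work concerns linear inequalities with margin $\gamma$. Kornowski and Shamir \cite{KS} proved that deterministic algorithms need $\gamma^{-2/3}$ products, and Karmarkar, O'Carroll and Sidford \cite{KOS} gave a matching algorithm, both up to factors polylogarithmic in the size of the matrix and in $1/\gamma$. Randomized lower bounds with the exponent $2/3$ are presented in \cite{WF}. In the Euclidean case of our construction $\theta$ plays the role of $\gamma^2$, so these bounds correspond to $\theta^{-1/3}$, against the sharp $\theta^{-1}$ obtained here with exponentially many rows.

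Several ingredients are borrowed. Hiding a chain of directions is the device of \cite{NY,Nem}, and truncated likelihood ratios were used for matrix-vector bounds in \cite{SER}. Our inner iteration is a dual gradient method for H\"older gradients, as in \cite{Nes15}, analyzed with the two-phase argument of \cite{Nes12}.

Section~\ref{sec:not} collects notation and two lemmas on duality. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:pre} constructs the random matrix behind the lower bound. The theorem is proved in Section~\ref{sec:an} and specialized in Section~\ref{sec:sp}. Section~\ref{sec:fr} discusses the scope of the results.

\subsection{Notation and auxiliary results}\label{sec:not}
We write $|\cdot|$ for Euclidean and Frobenius norms, $P_V$ for the orthogonal projection onto $V$, and $C^\circ:=\{\lambda\in\Y^*:\ip{\lambda}{z}\le0\ \text{for all } z\in C\}$. Put $A:=F'(x_0)$ and assume \emph{Robinson's condition} $A\X-C=\Y$. Define
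\[
\nu(y):=\|T_{x_0}^{-1}(-y)\|=\inf\{\|d\|~:~y+Ad\in C\},\qquad N(y):=\max\{\nu(y),\nu(-y)\}.
\]
We call $d$ a \emph{$\theta$-step at $x$} if, for some $r$ with $N(r)\le\theta\nu(F(x))$, it is a minimal norm solution of $F(x)+F'(x)d+r\in C$. Thus \eqref{eq:step}--\eqref{eq:test} says that $d_k$ is a $\theta$-step at $x_k$.

The function $\nu$ is finite and sublinear, and it vanishes exactly on $C$. Passing to the quotient $\Y/(C\cap-C)$ changes neither the inclusion nor the $\theta$-steps. So we may assume that $N$ is a norm, and we denote its dual norm by $\|\cdot\|_*$.

\begin{lemma}\label{l:dual}
Let $D:=\{\lambda\in C^\circ:\|A^*\lambda\|\le1\}$. Then $\nu(y)=\max_{\lambda\in D}\ip{\lambda}{y}$, the unit ball of $\|\cdot\|_*$ is the convex hull of $D\cup-D$, and $\|\lambda\|_*=\|A^*\lambda\|$ on $C^\circ$. If $M:\X\to\Y$ is linear and $N((M-A)d)\le t\|d\|$ for all $d$, where $t<1$, then
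\begin{equation}\label{eq:M}
N(Md)\le2\|d\|,\qquad\|M^*\lambda\|\le2\|\lambda\|_*\quad(\lambda\in\Y^*),\qquad\|M^*\lambda\|\ge(1-t)\|\lambda\|_*\quad(\lambda\in C^\circ).
\end{equation}
\end{lemma}
\begin{proof}
The function $\nu$ is the maximum of its linear minorants. A functional $\lambda$ is such a minorant if and only if $\ip{\lambda}{z-Ad}\le\|d\|$ for all $z\in C$ and $d\in\X$, that is, if and only if $\lambda\in D$. This gives the first two claims, and also $\|\lambda\|_*\le\|A^*\lambda\|$ on $C^\circ$. Since $N(Ad)\le\|d\|$, we have $\|A^*\lambda\|\le\|\lambda\|_*$ for every $\lambda$. Similarly $\|(M-A)^*\lambda\|\le t\|\lambda\|_*$, and \eqref{eq:M} follows from the triangle inequality.
\end{proof}

\begin{lemma}\label{l:cert}
Let $s>1$ and suppose that $h(u):=\|u\|^s/s$ is differentiable on $\X^*$. Put $y:=F(x)$, $M:=F'(x)$ and
\begin{equation}\label{eq:Phi}
\Phi(\lambda):=h(M^*\lambda)-\ip{\lambda}{y}.
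\end{equation}
Suppose that $\lambda\in C^\circ$, $z\in C$, $\ip{\lambda}{z}=0$, and that $r:=\nabla\Phi(\lambda)+z$ satisfies $N(r)\le\theta\nu(y)$. Then $d:=-h'(M^*\lambda)$ is a $\theta$-step at $x$.
\end{lemma}
\begin{proof}
Since $\nabla\Phi(\lambda)=-y-Md$, we have $y+Md+r=z\in C$. Let $u:=M^*\lambda$. If $u=0$ then $d=0$ and we are done. Otherwise, $y+Md'+r\in C$ implies $\ip{\lambda}{z+M(d'-d)}\le0$. Hence $\ip{u}{d'}\le\ip{u}{d}=-\|u\|\|d\|$, and so $\|d'\|\ge\|d\|$.
\end{proof}
The vectors $z$ allowed in Lemma~\ref{l:cert} form the normal cone to $C^\circ$ at $\lambda$.

\section{The cost of the inexact Newton step}\label{sec:main}
We first recall the hypotheses of \cite{FS}. Let $f:[0,R)\to\R$ be continuously differentiable and satisfy:
\begin{itemize}
\item[{\bf h1)}] $b:=f(0)>0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing;
\item[{\bf h3)}] $f$ takes a negative value.
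\end{itemize}
Let $\mathcal F(f)$ be the class of problems \eqref{eq:inc} such that $B(x_0,R)\subseteq\Omega$, Robinson's condition holds, $\nu(F(x_0))\le b$, and
\begin{equation}\label{eq:maj}
N\big([F'(x')-F'(x)]d\big)\le\big[f'(\|x-x_0\|+\|x'-x\|)-f'(\|x-x_0\|)\big]\|d\|
\end{equation}
for all $d$, whenever $\|x-x_0\|+\|x'-x\|<R$. Put $\kappa:=\sup_{0<t<R}(-f(t)/t)$. By \cite[Theorem 2]{FS}, if $\theta\le\kappa/(2-\kappa)$, then every sequence of $\theta$-steps from $x_0$ is well defined, converges to a solution and satisfies
\begin{equation}\label{eq:FS}
f'(\|x_k-x_0\|)\le-\kappa,\qquad\nu(F(x_k))\le\left(\frac{1+\theta^2}{2}\right)^kb .
\end{equation}

An \emph{algorithm} is given $\X,\Y,C,x_0,f,\theta,F(x_0)$ and $A$, and may perform any measurable computation with them. It learns more about $F$ only through \emph{calls}. A call returns one of
\[
F(x),\qquad F'(x)d,\qquad F'(x)^*\lambda,
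\]
at arguments $x,d,\lambda$ chosen adaptively, and possibly at random. The first iteration needs no call, so the second is the first one that can be expensive.

For $q\in[2,\infty)$ let $s:=q/(q-1)$. We use two conditions on $\X$, each assumed only where stated.
\begin{itemize}
\item[{\bf L$_q$)}] For every $n$ and $\eta>0$, the space $\ell_s^n$ embeds in $\X^*$ with distortion at most $1+\eta$.
\item[{\bf U$_q$)}] The function $h(u)=\|u\|^s/s$ is differentiable on $\X^*$, and $\|h'(u)-h'(v)\|\le H\|u-v\|^{s-1}$ for some constant $H$ and all $u,v$.
\end{itemize}

\begin{theorem}\label{th:main}
Let $f$ satisfy {\bf h1}--{\bf h3} and let $q\in[2,\infty)$.
\begin{itemize}
\item[(i)] Assume {\bf L$_q$} and that $L:=D^+f'(0)$ is positive. Put $\theta_0:=bL/96$, and take $\theta\in(0,\theta_0]$ and $\delta\in(0,1)$. There are an integer $p$ and a random quadratic problem in $\mathcal F(f)$, with $C=\R^p_-$ and with nonrandom $F(x_0)$ and $F'(x_0)$, that has the following property. Every algorithm making fewer than
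\[
\tfrac12\left\lfloor\theta_0^{\,q}\,\theta^{1-q}\right\rfloor
\]
calls returns iterates $x_1,x_2$ of \eqref{eq:step}--\eqref{eq:test} with probability at most $\delta$.
\item[(ii)] Assume {\bf U$_q$}. There is a deterministic algorithm which, for every problem in $\mathcal F(f)$, every $\theta\in(0,1)$ and every $x$ with $f'(\|x-x_0\|)<0$, returns a $\theta$-step at $x$ after at most
\[
c\,|f'(\|x-x_0\|)|^{-q}\,\theta^{1-q}
\]
calls. The constant $c$ depends only on $q$ and $H$.
\end{itemize}
\end{theorem}

\begin{remark}\label{r:main}
By Dvoretzky's theorem \cite{MS}, every infinite dimensional space satisfies {\bf L$_2$}. So, when $L>0$, no choice of such a space brings the cost below order $1/\theta$. In (i), $\log p$ is bounded by a polynomial in $1/\theta$ and $1/\delta$, for fixed $f$ and $q$. By (ii) and \eqref{eq:FS}, under {\bf U$_q$} a fixed tolerance $\theta\le\kappa/(2-\kappa)$ reaches $\nu(F(x_k))\le\varepsilon$ with $O(\log(1/\varepsilon))$ calls in total, whatever the cone and the dimensions.
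\end{remark}

\subsection{Preliminary results}\label{sec:pre}
In this section a \emph{product} with a matrix $Z$ means either $u\mapsto Zu$ or $\lambda\mapsto Z^T\lambda$. We construct a matrix whose rows lie close to $m$ orthonormal vectors, and which reveals these vectors at a rate of at most one per product.

\subsubsection{One planted row}
\begin{lemma}\label{l:row}
Let $G$ be a matrix with independent standard Gaussian entries. Let $\iota$ be independent of $G$ and uniform in a set of $k$ row indices, and let $w$ be a fixed vector. Consider a deterministic procedure making at most $m$ adaptive products. Suppose that, whatever the answers, the span $V$ of the vectors it multiplies on the right satisfies $|P_Vw|\le K$. Then, for every $\varepsilon\in(0,1]$, the total variation distance between the laws of its answers for $G$ and for $G+e_\iota w^T$ is at most
\[
2\varepsilon+\frac{\exp((K^2+1)/2)}{\sqrt k}\left(1+\frac{\sqrt m\,|w|}{\varepsilon}\right).
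\]
\end{lemma}
\begin{proof}
All expectations refer to the procedure run on $G$. Let $V_l$ and $U_l$ be the spans of the vectors multiplied by $G$ and by $G^T$ in the first $l$ products. The map
\[
\Pi_lZ:=Z-(I-P_{U_l})Z(I-P_{V_l})
\]
is an orthogonal projection on the space of matrices, and it is determined by the first $l-1$ answers. Given those answers, the $l$-th answer is equivalent to $(\Pi_l-\Pi_{l-1})G$. By induction on $l$, the matrix $(I-\Pi_{l-1})G$ is, conditionally on the first $l-1$ answers, standard Gaussian on $\ker\Pi_{l-1}$. Consequently, if each $S_l$ lies in the range of $\Pi_l-\Pi_{l-1}$ and is determined by the first $l-1$ answers, then
\[
\mathcal E(S):=\exp\sum_l\left(\ip{S_l}{G}-\tfrac12|S_l|^2\right)
\]
has mean one. For $S_l=(\Pi_l-\Pi_{l-1})\Delta_i$, where $\Delta_i:=e_iw^T$, it is the likelihood ratio $\mathcal L_i$ of the answers for $G+\Delta_i$ with respect to those for $G$. The distance to be estimated is therefore $\E(1-k^{-1}\sum_i\mathcal L_i)_+$.

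Call the row $i$ \emph{exposed at time $l$} if $|P_{U_l}e_i|\,|w|>\varepsilon$. An exposed row stays exposed. Since $\sum_i|P_{U_l}e_i|^2\le m$, at most $m|w|^2/\varepsilon^2$ rows are ever exposed. Let $S^i_l:=(\Pi_l-\Pi_{l-1})\Delta_i$ if $i$ is not exposed at time $l$, let $S^i_l:=0$ otherwise, and put $\tilde{\mathcal L}_i:=\mathcal E(S^i)$. Then $\E\tilde{\mathcal L}_i=1$, and $\tilde{\mathcal L}_i=\mathcal L_i$ if $i$ is never exposed.

Let $l$ be the last time at which neither $i$ nor $j$ is exposed. We have
\[
\sum_{l'}\ip{S^i_{l'}}{S^j_{l'}}=\ip{\Pi_l\Delta_i}{\Pi_l\Delta_j}=\delta_{ij}|P_{V_l}w|^2+\ip{P_{U_l}e_i}{P_{U_l}e_j}\,|w-P_{V_l}w|^2\le\delta_{ij}K^2+\varepsilon^2 .
\]
Since $\tilde{\mathcal L}_i\tilde{\mathcal L}_j=\mathcal E(S^i+S^j)\exp\sum_{l'}\ip{S^i_{l'}}{S^j_{l'}}$, it follows that $\E\tilde{\mathcal L}_i\tilde{\mathcal L}_j\le\exp(\delta_{ij}K^2+\varepsilon^2)$. Thus $k^{-1}\sum_i\tilde{\mathcal L}_i$ has mean one and variance at most $2\varepsilon^2+\exp(K^2+1)/k$. Moreover, by the Cauchy--Schwarz inequality,
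\[
\E\Big[k^{-1}\sum_{i\ \rm exposed}\tilde{\mathcal L}_i\Big]\le\exp((K^2+1)/2)\,\frac{\sqrt m\,|w|}{\varepsilon\sqrt k}.
\]
The lemma follows from these two estimates and $\sum_i\mathcal L_i\ge\sum_i\tilde{\mathcal L}_i-\sum_{i\ \rm exposed}\tilde{\mathcal L}_i$.
\end{proof}

\subsubsection{A path planted in a tree}
\begin{proposition}\label{pr:tree}
Let $m\ge1$ and $0<\eta<1/2$. There are integers $n$ and $p$, with $\log p=O(m^5\eta^{-3})$, random unit vectors $v_1,\dots,v_m\in(\R^n)^m$, with $v_j$ in the $j$-th block, and a random $p\times mn$ matrix $B$, such that:
\begin{itemize}
\item[(a)] with probability at least $1-\eta$, each row $B_i$ satisfies $|B_i-v_{j(i)}|\le\eta$ for some index $j(i)$, and $j(i)=m$ for some $i$;
\item[(b)] if a randomized procedure makes at most $m-1$ products with $B$ and returns a vector $u$, then $\ip{v_m}{u}>\eta|u|$ with probability at most $\eta$.
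\end{itemize}
\end{proposition}
\begin{proof}
Consider the rooted tree with $m$ levels in which each inner node has $n^2$ children. It has $p=n^{2(m-1)}$ leaves. Let $\omega_1,\dots,\omega_m$ be a uniformly random path from the root to a leaf, and let $v_j$ be uniform on the unit sphere of the $j$-th block. Let $G$ be a standard Gaussian matrix with one row for each node and with $mn$ columns. All these objects are independent. Put $v_0:=0$, $\sigma:=\eta/(2m\sqrt n)$ and
\[
Z_j:=\sigma G+\sum_{l=1}^je_{\omega_l}(v_l-v_{l-1})^T,\qquad j=0,\dots,m.
\]
The row of $B$ attached to a leaf is defined as the sum of the rows of $Z_m$ along the path from the root to that leaf.

If the path to the leaf $i$ shares $j(i)$ nodes with the planted path, then the sum telescopes, and $B_i-v_{j(i)}$ is a centered Gaussian vector with covariance $m\sigma^2I$. Its norm exceeds $2m\sigma\sqrt n=\eta$ with probability at most $\exp(-mn/2)$. Since $j(\omega_m)=m$, a union bound gives (a) for large $n$.

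A product with $B$ can be computed from one product with $Z_m$. So it suffices to prove (b) for a procedure multiplying by $Z_m$. By conditioning on its random choices, we may assume that it is deterministic. Let $\mathcal D_j$ be the total variation distance between the laws of $(v_1,\dots,v_m,\text{first }j\text{ answers})$ for $Z_j$ and for $Z_{j+1}$. Then $\mathcal D_0=0$.

Fix $1\le j\le m-1$ and $K>0$. Let $V$ be the span of the vectors multiplied on the right in the first $j$ products, which is determined by the first $j-1$ answers. If $V$ is independent of $v_l$, then $\E|P_Vv_l|^2\le m/n$, so $|P_Vv_l|>K\sigma/2$ has probability at most $16m^3/(\eta K)^2$. Now $V$ is independent of $v_{j+1}$ when the matrix is $Z_j$, and of $v_j$ when the matrix is $Z_{j-1}$. Put $w:=(v_{j+1}-v_j)/\sigma$. When the matrix is $Z_j$, the event $|P_Vw|>K$ therefore has probability at most
\[
\pi:=\mathcal D_{j-1}+32m^3/(\eta K)^2 .
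\]

Condition on $v_1,\dots,v_m$ and $\omega_j$. Then $Z_j-\sigma G$ is fixed, and $Z_{j+1}=Z_j+\sigma e_{\omega_{j+1}}w^T$, where $\omega_{j+1}$ is uniform among $n^2$ nodes. Stop the procedure just before any product that would make $|P_Vw|>K$. Lemma~\ref{l:row} applies to the stopped procedure, with $k=n^2$, $|w|=2\sqrt2\,m\sqrt n/\eta$ and $\varepsilon=n^{-1/4}$. It bounds the distance between the two laws of the stopped answers by
\[
\rho:=c_0\exp(K^2/2)\,m^{3/2}\eta^{-1}n^{-1/4},
\]
with $c_0$ an absolute constant. Write $\mathbb P_j$ for probabilities when the matrix is $Z_j$. For any event $\mathcal A$ depending on $v_1,\dots,v_m$ and the first $j$ answers,
\[
\mathbb P_j(\mathcal A)\le\mathbb P_j(\mathcal A,\ \text{no stop})+\pi\le\mathbb P_{j+1}(\mathcal A,\ \text{no stop})+\rho+\pi\le\mathbb P_{j+1}(\mathcal A)+\rho+\pi.
\]
Hence $\mathcal D_j\le\mathcal D_{j-1}+32m^3/(\eta K)^2+\rho$.

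Take $K^2=128m^4/\eta^3$. Then take $n$, with $\log n=O(K^2)$, so large that (a) holds, $m\rho\le\eta/4$ and $n\eta^3\ge2$. This gives $\mathcal D_{m-1}\le\eta/2$. When the matrix is $Z_{m-1}$, the output $u$ is independent of $v_m$, so $\ip{v_m}{u}>\eta|u|$ has probability at most $1/(n\eta^2)\le\eta/2$. Adding $\mathcal D_{m-1}$ proves (b).
\end{proof}

\section{Complexity analysis of the inexact Newton step}\label{sec:an}
\subsection{The lower bound}
We hide the matrix of Proposition~\ref{pr:tree} in the second derivative of $F$. It then enters the linearized problem at $x_1$, although it is absent at $x_0$.

By {\bf h2}, $f'(t+t')-f'(t)\ge Lt'$ for $t,t'\ge0$. Hence \eqref{eq:maj} follows from
\begin{equation}\label{eq:lip}
N\big([F'(x')-F'(x)]d\big)\le L\|x'-x\|\,\|d\| .
\end{equation}
Also $f(t)\ge b-t+Lt^2/2$, so {\bf h3} gives $bL\le1/2$. Put $\mu:=L/6$, so that $\theta_0=\mu b/16\le1/192$. For any $\tau$ with $|\tau-b|\le\theta_0b$, the numbers $\varphi:=b-\tau+\mu\tau^2$ and $\alpha:=1-2\mu\tau$ satisfy
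\begin{equation}\label{eq:const}
\mu b^2/2\le\varphi\le2\mu b^2,\qquad2/3\le\alpha\le1,\qquad8\theta_0\le\mu\tau\le1/6 .
\end{equation}

\begin{proof}[{\bf Proof of Theorem~\ref{th:main}(i)}]
We may take $x_0=0$. Put
\[
\zeta:=\theta/\theta_0\le1,\qquad m:=\lfloor\theta\zeta^{-q}\rfloor=\lfloor\theta_0^q\theta^{1-q}\rfloor,
\]
and assume $m\ge1$, since otherwise there is nothing to prove. Let $\eta\le\delta/2$ be small, to be fixed below, and put $\varepsilon:=m\eta^{1/q}$. The constants in $O(\cdot)$ depend only on $b$ and $L$. Take $n,p,v_j,B$ from Proposition~\ref{pr:tree}, and condition on the event in (a).

\emph{The problem.} Give $W:=\R\times(\R^n)^m$ the norm $(|w_0|^s+\sum_{j=1}^m|w_j|^s)^{1/s}$. By Dvoretzky's theorem, $W$ embeds almost isometrically in $\ell_s$. So {\bf L$_q$} provides a linear map $J:W\to\X^*$ with
\[
(1+\eta)^{-1}\|w\|\le\|Jw\|\le(1+\eta)\|w\|,
\]
normalized so that $\chi:=J(1,0)$ has norm one. Write $J^*x=(\chi(x),Qx)$ for $x\in\X$. The norm of $W^*$ is the $\ell_q$ sum of the Euclidean norms of the blocks, and $\|J^*\|\le1+\eta$. By the Hahn--Banach theorem and reflexivity, each $w^*\in W^*$ equals $J^*x$ for some $x$ with $\|x\|\le(1+\eta)\|w^*\|$.

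Let $\beta_i:=J(0,B_i)$, so that $\beta_i(x)=\ip{B_i}{Qx}$. By (a),
\begin{equation}\label{eq:beta}
\beta_i(x)=\ip{v_{j(i)}}{Qx}+O(\varepsilon)\|x\|,
\end{equation}
and $\|\beta_i\|\le2$ if $\varepsilon$ is small. Define $C:=\R^p_-$ and
\[
F_i(x):=b-\chi(x)+\mu\chi(x)\,[\chi(x)-\beta_i(x)],\qquad i=1,\dots,p.
\]
Every component of $Ad$ equals $-\chi(d)$. So Robinson's condition holds, $\nu(y)=\max\{0,y_1,\dots,y_p\}$, $N$ is the maximum norm, and $\nu(F(0))=b$. Furthermore,
\[
F_i'(x)=-\chi+\mu\,[2\chi(x)\chi-\beta_i(x)\chi-\chi(x)\beta_i],
\]
which gives \eqref{eq:lip} with the constant $6\mu=L$. Thus the problem belongs to $\mathcal F(f)$.

\emph{The first step.} A $\theta$-step at $0$ minimizes $\|d\|$ subject to $\chi(d)\ge\tau:=b+\max_ir_i$, where $|r_i|\le\theta b$. Therefore $\|x_1\|=\chi(x_1)=\tau$ and $|\tau-b|\le\theta_0b$. Since $\|J^*x_1\|\le(1+\eta)\tau$, we get
\[
\|(0,Qx_1)\|\le((1+\eta)^q-1)^{1/q}\tau\le2\eta^{1/q}\tau .
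\]
Hence $\beta_i(x_1)=O(\varepsilon)$. With \eqref{eq:beta} and the notation of \eqref{eq:const}, this gives
\begin{equation}\label{eq:x1}
F_i(x_1)=\varphi+O(\varepsilon),\qquad-F_i'(x_1)d=\alpha\chi(d)+\mu\tau\ip{v_{j(i)}}{Qd}+O(\varepsilon)\|d\| .
\end{equation}

\emph{The second step.} Let $d$ be a $\theta$-step at $x_1$. Its residual satisfies $|r_i|\le\theta\varphi+O(\varepsilon)$. Choose $\hat d$ with
\[
J^*\hat d=(1,\zeta(v_1+\dots+v_m)),\qquad\|\hat d\|\le(1+\eta)(1+m\zeta^q)^{1/q}\le1+\theta+O(\varepsilon).
\]
By \eqref{eq:const}, $\mu\tau\zeta\ge8\theta\ge8\theta\alpha$. So \eqref{eq:x1} gives $-F_i'(x_1)\hat d\ge\alpha(1+8\theta)-O(\varepsilon)$ for every $i$. Comparing $d$ with a feasible multiple of $\hat d$, we obtain
\begin{equation}\label{eq:short}
\alpha\|d\|\le\frac{(1+\theta)^2}{1+8\theta}\,\varphi+O(\varepsilon).
\end{equation}
On the other hand, the constraint with $j(i)=m$ gives
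\begin{equation}\label{eq:feas}
\alpha\chi(d)+\mu\tau\ip{v_m}{Qd}\ge(1-\theta)\varphi-O(\varepsilon).
\end{equation}
Since $\chi(d)\le\|d\|$ and $\theta\le1/192$, these two inequalities yield
\[
\mu\tau\ip{v_m}{Qd}\ge\frac{5\theta-9\theta^2}{1+8\theta}\,\varphi-O(\varepsilon)\ge4\theta\varphi-O(\varepsilon).
\]
Moreover, $\eta|Qd|\le\eta\sqrt m\,(1+\eta)\|d\|=O(\varepsilon)$. Now fix $\eta:=\min\{\delta/2,(c_1\theta/m)^q\}$, with $c_1>0$ small enough in terms of $b$ and $L$. Then every admissible pair $x_1,x_2$ satisfies
\[
\ip{v_m}{u}>\eta|u|,\qquad\text{where } u:=Q(x_2-x_1).
\]

\emph{Counting the calls.} Each call can be answered from $BQx$ and at most one of $BQd$ and $B^T\lambda$. An algorithm with fewer than $m/2$ calls thus produces $u$ with at most $m-1$ products with $B$. If it is undefined for some $B$ outside the event in (a), extend it arbitrarily there. By (b), its probability of success, conditionally on that event, is at most $\eta/(1-\eta)\le\delta$.
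\end{proof}

\begin{remark}\label{r:rob}
The first step may have any tolerance up to $\theta_0$. The second step enters the proof only through \eqref{eq:short} and \eqref{eq:feas}. Hence the same bound applies to finding any $d$ such that $\nu(F(x_1)+F'(x_1)d)\le\theta\nu(F(x_1))$ and $d$ is at most $1+\theta$ times as long as the exact step.
\end{remark}

\subsection{The upper bound}
By Lemma~\ref{l:cert}, it suffices to find a small subgradient for the problem of minimizing $\Phi$ on $C^\circ$.

\begin{proof}[{\bf Proof of Theorem~\ref{th:main}(ii)}]
One call gives $y=F(x)$. If $\nu(y)=0$, take $d=0$. Otherwise we may assume $\nu(y)=1$, by homogeneity. By \eqref{eq:maj}, the inequalities \eqref{eq:M} hold for $M=F'(x)$ with $1-t=|f'(\|x-x_0\|)|$.

Let $\Phi$ be as in \eqref{eq:Phi}. Its gradient costs two calls. Put $\Lambda:=2^sH$. From {\bf U$_q$} and \eqref{eq:M},
\begin{equation}\label{eq:hold}
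N(\nabla\Phi(\lambda')-\nabla\Phi(\lambda))\le\Lambda\|\lambda'-\lambda\|_*^{s-1},\qquad
\Phi(\lambda')\le\Phi(\lambda)+\ip{\lambda'-\lambda}{\nabla\Phi(\lambda)}+\frac\Lambda s\|\lambda'-\lambda\|_*^s .
\end{equation}
If $\lambda\in C^\circ$ and $\Phi(\lambda)\le0$, then $(1-t)^s\|\lambda\|_*^s/s\le\ip{\lambda}{y}\le\|\lambda\|_*$, by Lemma~\ref{l:dual}. That is,
\begin{equation}\label{eq:level}
\|\lambda\|_*\le\varrho:=s^{q-1}(1-t)^{-q}.
\end{equation}
In particular, $\Phi$ has a minimizer $\bar\lambda$ on $C^\circ$, and $\|\bar\lambda\|_*\le\varrho$. Starting from $\lambda_0:=0$, define
\begin{equation}\label{eq:inner}
g_j:=\nabla\Phi(\lambda_j),\qquad\lambda_{j+1}\in\argmin_{\lambda\in C^\circ}\Big\{\ip{\lambda-\lambda_j}{g_j}+\frac\Lambda s\|\lambda-\lambda_j\|_*^s\Big\}.
\end{equation}
Apart from $g_j$, this subproblem involves only $A$ and $C$.

Let $\Delta_j:=\lambda_{j+1}-\lambda_j$. The optimality conditions for \eqref{eq:inner} give $g_j+\xi_j+z_j=0$, where
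\[
z_j\in C,\qquad\ip{\lambda_{j+1}}{z_j}=0,\qquad\ip{\Delta_j}{\xi_j}=\Lambda\|\Delta_j\|_*^s,\qquad N(\xi_j)=\Lambda\|\Delta_j\|_*^{s-1}.
\]
Since $\ip{\lambda_j}{z_j}\le0$, we have $\ip{\Delta_j}{g_j}\le-\Lambda\|\Delta_j\|_*^s$. Put $r_j:=g_{j+1}+z_j=g_{j+1}-g_j-\xi_j$. Then \eqref{eq:hold} yields
\begin{equation}\label{eq:desc}
\Phi(\lambda_{j+1})\le\Phi(\lambda_j)-\frac\Lambda q\|\Delta_j\|_*^s,\qquad N(r_j)\le2\Lambda\|\Delta_j\|_*^{s-1}.
\end{equation}
The algorithm stops as soon as $N(r_j)\le\theta$. By Lemma~\ref{l:cert}, $-h'(M^*\lambda_{j+1})$ is then a $\theta$-step.

It remains to bound the stopping time. By \eqref{eq:desc}, all $\lambda_j$ satisfy \eqref{eq:level}. Put $\delta_j:=\Phi(\lambda_j)-\Phi(\bar\lambda)$ and $\Gamma:=(\Lambda/s)(4\varrho)^s$. Comparing $\lambda_{j+1}$ with $\lambda_j+2(\bar\lambda-\lambda_j)/(j+2)$ in \eqref{eq:inner}, and using \eqref{eq:hold} and convexity, we get
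\[
\delta_{j+1}\le\frac j{j+2}\,\delta_j+\Gamma(j+2)^{-s}.
\]
Since $1<s\le2$, this implies $(j+1)(j+2)\delta_{j+1}\le j(j+1)\delta_j+\Gamma k^{2-s}$ for $j<k$. Summing over $j<k$ gives $\delta_k\le\Gamma k^{1-s}$.

By \eqref{eq:desc}, some $j\in[k,2k-1]$ then satisfies $(\Lambda/q)\|\Delta_j\|_*^s\le\Gamma k^{-s}$, and hence $\|\Delta_j\|_*\le4q\varrho/k$. For this $j$ we have $N(r_j)\le\theta$ if
\[
k=\left\lceil4q\varrho\,(2\Lambda/\theta)^{q-1}\right\rceil .
\]
At most $4k+1$ calls have been made, which proves the claim.
\end{proof}

\section{Special cases}\label{sec:sp}
\subsection{Under the Lipschitz and Smale conditions}
The affine invariant Lipschitz condition and Smale's condition in \cite{FS} correspond, respectively, to
\begin{equation}\label{eq:f}
f(t)=\frac L2t^2-t+b,\quad0<bL<\frac12,\qquad\text{and}\qquad f(t)=\frac t{1-\gamma t}-2t+b,\quad0<b\gamma<3-2\sqrt2 .
\end{equation}
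In the second case $D^+f'(0)=2\gamma$. The maps used for the lower bound are quadratic and satisfy \eqref{eq:lip}. So in the first case they satisfy the Lipschitz condition, and in the second case Smale's condition with constant at most $\gamma$.

Let $\mathcal N(\theta)$ be the least number of calls with which, for every $\Y$ and $C$, some randomized algorithm returns $x_1,x_2$ with probability at least $1/2$ on each problem in $\mathcal F(f)$.

\begin{corollary}\label{c:Lp}
Let $f$ be one of the functions in \eqref{eq:f}.
\begin{itemize}
\item[(i)] If $\X=L^a[0,1]$ or $\X=\ell_a$, with $1<a<\infty$, then $\mathcal N(\theta)=\Theta(\theta^{-\max\{1,a-1\}})$ as $\theta\to0$. All later steps satisfy the same upper bound.
\item[(ii)] If $\X$ is the reflexive space $(\bigoplus_{q=2}^\infty\ell_q)_{\ell_2}$, then $\mathcal N(\theta)=\infty$ for every $\theta\in(0,\theta_0)$.
\end{itemize}
Both statements remain true if only the cones $\R^p_-$ are admitted.
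\end{corollary}
\begin{proof}
For (i), take $q=\max\{2,a\}$. If $a\ge2$, then $\X^*$ contains $\ell_s$ isometrically, and {\bf U$_q$} holds because $t\mapsto|t|^{s-1}\operatorname{sgn}t$ is H\"older continuous with exponent $s-1$. If $a\le2$, then {\bf L$_2$} is Dvoretzky's theorem, and {\bf U$_2$} is the Lipschitz continuity of the normalized duality map of $L^{a'}$, $2\le a'<\infty$; see \cite{Xu}. Now apply Theorem~\ref{th:main} with $\delta=1/4$, together with \eqref{eq:FS}.

In (ii), {\bf L$_q$} holds for every integer $q\ge2$, and $\theta_0^q\theta^{1-q}=\theta(\theta_0/\theta)^q$ tends to infinity with $q$.
\end{proof}

\subsection{For a second-order cone}
A polynomial cost already occurs in small dimension, with a single conic constraint.

\begin{theorem}\label{th:soc}
Let $\X=\Y=\R\times\R^n$ be Euclidean, let $C=\{(y_0,y'):y_0+|y'|\le0\}$, and let $f$ satisfy {\bf h1}--{\bf h3}.
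\begin{itemize}
\item[(i)] Suppose $L=D^+f'(0)>0$ and $0<\theta\le\theta_0$. A deterministic algorithm that returns $x_1,x_2$ on every such problem in $\mathcal F(f)$ needs at least $c\min\{n,\theta^{-1/2}\}-1$ calls, where $c>0$ depends only on $f$.
\item[(ii)] If $0<\theta<1$ and $f'(\|x-x_0\|)<0$, then a $\theta$-step at $x$ can be computed deterministically with $O(\min\{n,|f'(\|x-x_0\|)|^{-1}\theta^{-1/2}\})$ calls.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We use a chain as in \cite{Nem}. Let $2\le m\le n/2$ and $0<\zeta\le1/2$. For orthonormal systems $u_1,\dots,u_m$ and $v_1,\dots,v_m$ in $\R^n$, put $v_0:=0$ and
\[
B:=\frac12\sum_{j=1}^mu_j(v_j-v_{j-1})^T,\qquad g:=\frac\zeta2u_1,\qquad F(\xi,x'):=\big(b-\xi+\mu\xi^2,\ \mu\xi(\xi g-Bx')\big).
\]
With $x_0=0$ we have $\nu(y)=(y_0+|y'|)_+$ and $N(y)=|y_0|+|y'|$. Since $\|B\|\le1$ and $|g|\le1$, \eqref{eq:lip} holds, and the problem is in $\mathcal F(f)$. Each call is answered by at most two products with $B$.

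Suppose that the algorithm uses at most $m-2$ products. Fix $u_1$ and $v_1$. When the $j$-th product is requested, choose $u_{j+1}$ and $v_{j+1}$ orthogonal to their predecessors and to all vectors multiplied so far. The answer then involves only vectors already chosen. Write the returned step as $x_2-x_1=d=(\xi,d')$, and choose the remaining $u_j$ and $v_j$ in the same way, also orthogonal to $d'$. This is possible because $n\ge2m$, and it gives $\ip{v_m}{d'}=0$.

If the output is admissible, then $x_1=(\tau,0)$ with $|\tau-b|\le\theta_0b$. By \eqref{eq:const}, $\nu(F(x_1))\le2\varphi$. Moreover,
\[
F(x_1)+F'(x_1)d=\big(\varphi-\alpha\xi,\ \mu\tau[(\tau+2\xi)g-Bd']\big).
\]
Put $\psi:=(1+2\theta)\varphi/\alpha$. Since $B\sum_jv_j=u_1/2$, the vector $(\psi,(\tau+2\psi)\zeta\sum_jv_j)$ is feasible for every admissible residual. Hence
\[
\alpha\xi\le\alpha\|d\|\le(1+2\theta)\varphi+c_2m\zeta^2,
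\]
where $c_2$ depends only on $b$ and $L$. On the other hand, feasibility of $d$ gives $\xi>0$. Since $Bd'$ is orthogonal to $\sum_ju_j$, it also gives
\[
\alpha\xi\ge(1-2\theta)\varphi+\mu\tau\,|(\tau+2\xi)g-Bd'|\ge(1-2\theta)\varphi+\frac{\mu\tau^2\zeta}{2\sqrt m}.
\]
Take $\zeta=c_3m^{-3/2}$, with $c_3$ small in terms of $b$ and $L$. The last two displays then force $m\ge c_4\theta^{-1/2}$, with $c_4>0$ depending only on $b$ and $L$. So for $m=\min\{\lfloor n/2\rfloor,\lfloor c_4\theta^{-1/2}/2\rfloor\}$ at least $(m-1)/2$ calls are needed.

(ii) With $n+2$ calls one obtains $F(x)$ and $F'(x)$, and hence the exact step. For the other bound, we first show that $\|\cdot\|_*$ is close to a Euclidean norm.

Here $C^\circ=\{\lambda:\lambda_0\ge|\lambda'|\}$. The form $\|A^*\lambda\|^2$ is positive on $C^\circ\setminus\{0\}$, so it attains a minimum $a_0>0$ on $\{\lambda\in C^\circ:\lambda_0^2-|\lambda'|^2=1\}$. After a Lorentz transformation, which preserves the cone, the minimizer is $(1,0)$. The first order condition then gives
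\[
\|A^*\lambda\|^2=a_0\lambda_0^2+\|A^*(0,\lambda')\|^2 .
\]
Define the Euclidean norm $\|\lambda\|_E^2:=\|A^*\lambda\|^2+a_0|\lambda'|^2$. It satisfies $\|\lambda\|_E\le\sqrt2$ on $D$, so $\|\lambda\|_E\le\sqrt2\|\lambda\|_*$ for all $\lambda$, by Lemma~\ref{l:dual}. Conversely, both terms of the decomposition $\lambda=(|\lambda'|,\lambda')+(\lambda_0-|\lambda'|,0)$ lie in $C^\circ\cup-C^\circ$. The same lemma gives $\|\lambda\|_*\le(1+\sqrt2)\|\lambda\|_E$.

Take $s=2$ in \eqref{eq:Phi} and normalize $\nu(y)=1$. By \eqref{eq:M} and \eqref{eq:level}, $\nabla\Phi$ is $36$-Lipschitz for $\|\cdot\|_E$, and $\|\bar\lambda\|_E\le2\sqrt2(1-t)^{-2}$. We use the following result of Lee, Park and Ryu \cite{LPR}. Suppose that a convex function on a Euclidean space has an $L'$-Lipschitz gradient and a minimizer $\bar\lambda$ on a closed convex set. Starting from $0$, their method uses $O(k)$ gradients and projections, and returns a point of the set at which the gradient plus some normal vector has norm $O(L'\|\bar\lambda\|/k^2)$. Applying it on $C^\circ$ with $k=O((1-t)^{-1}\theta^{-1/2})$, we conclude by Lemma~\ref{l:cert}.
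\end{proof}

\subsection{For equations}
For comparison, we record the standard estimate for the degenerate cone.

\begin{proposition}\label{pr:eq}
Let $\X$ be a Hilbert space and $C=\{0\}$, and consider a problem in $\mathcal F(f)$. If $0<\theta\le1/2$ and $f'(\|x-x_0\|)<0$, then a $\theta$-step at $x$ can be computed with $O(|f'(\|x-x_0\|)|^{-2}\log(1/\theta))$ calls.
\end{proposition}
\begin{proof}
Here $C^\circ=\Y^*$, and $\|\lambda\|_*=\|A^*\lambda\|$ is Euclidean. Take $s=2$. By \eqref{eq:M}, the Hessian of $\Phi$ in this norm has its spectrum in $[(1-t)^2,4]$. Each gradient step with stepsize $1/4$ multiplies $N(\nabla\Phi)$ by at most $1-(1-t)^2/4$, and $N(\nabla\Phi(0))=\nu(y)$. Apply Lemma~\ref{l:cert} with $z=0$.
\end{proof}

\section{Final remarks}\label{sec:fr}
For inequalities, the tolerance in \eqref{eq:step}--\eqref{eq:test} cannot be driven to zero at the logarithmic price familiar from equations, even with a free preconditioner. Our lower bounds concern the worst case of a single step, on a problem chosen in terms of $\theta$. They do not bound the total work of a run with a prescribed sequence of tolerances. The sharp order for polynomially many scalar inequalities is also not determined here.

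The obstruction comes from the requirement that the step be nearly shortest; see Remark~\ref{r:rob}. To see this, let $y=F(x)$ and $M=F'(x)$, and consider the classical iteration of Graves \cite{Gr}:
\[
d_0=0,\qquad d_{j+1}=d_j+u_j,\qquad u_j\in\argmin_{u\in\X}\{\|u\|~:~y+Md_j+Au\in C\}.
\]
Then $\nu(y+Md_{j+1})\le N((M-A)u_j)\le t\,\nu(y+Md_j)$. After $O(\log(1/\theta)/(1-t))$ calls, in any reflexive space, we therefore have
\[
\nu(y+Md_j)\le\theta\nu(y),\qquad\|d_j\|\le\nu(y)/(1-t).
\]
These two estimates are all that the proof of \cite[Proposition 12]{FS} needs from a step. Hence convergence and \eqref{eq:FS} persist for such steps, although they are not $\theta$-steps in general.

\end{document}
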